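# Optimistic Optimization when the Unknown Smoothness Varies across the Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a deterministic function that is locally smooth with respect to an unknown semi-metric $\ell$, using a given hierarchical partition. The SOO algorithm and its successors nearly match the loss $n^{-1/d}$ that is attainable when $\ell$ is known, where $d$ is the near-optimality dimension. Their analyses give all cells of one depth the same size. We let the contraction ratio vary from cell to cell between two unknown bounds. This changes nothing when $\ell$ is known, but has a polynomial cost when it is not. We determine the resulting minimax exponent exactly: $d$ is replaced by an explicit piecewise linear function of $d$, of order $d\log(1/d)$ for small $d$. We also determine the exponent for functions that are globally Lipschitz under $\ell$, which turns out to be different. For $d=0$ an exponential rate remains possible, although SOO and SequOOL can be polynomially slow. A single parameter-free algorithm attains all these rates.

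## 1 Introduction

We wish to maximize a function $f:\mathcal X\to\mathbb R$ through a sequence of noiseless evaluations. Once a budget $n$ is spent, the algorithm recommends a state $x(n)$ and suffers the loss

$$r_n=\sup_{x\in\mathcal X}f(x)-f(x(n)).\tag{1}$$

Munos [Mun11] introduced two algorithms that explore a $K$-ary tree of cells. DOO knows a semi-metric $\ell$ under which $f$ is smooth around a maximizer. For geometrically shrinking cells its loss is $O(n^{-1/d})$, and exponentially small if the near-optimality dimension $d$ is zero. SOO does almost as well without knowing $\ell$. The best published guarantees in that setting are those of SequOOL [BGV19]: $\tilde O(n^{-1/d})$ for $d>0$ and $e^{-\Omega(n/\log n)}$ for $d=0$. Noisy evaluations are treated in [BMSS11, VCM13, GVM15].

These results rest on one feature of the model: the size of a cell is a function $\delta(h)$ of its depth alone. DOO then ranks the cells of one depth in the same order whatever $\ell$ is, and SOO follows that order. DOO itself has no need for this homogeneity. It is lost after a nonlinear change of variable, or when $\ell$ is fitted to peaks of different sharpness. Such inhomogeneous objectives are a familiar concern in Bayesian optimization [SSZA14, DK26]. We therefore ask: **what does it cost not to know $\ell$ when cells of equal depth may have different sizes?**

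Suppose that the size of each cell is between $K^{-\beta}$ and $K^{-\alpha}$ times that of its parent. For $d>0$, define

$$d^*=\min_{k=0,1,2,\dots}\Big\{kd+\frac1\alpha\Big(1-\frac\alpha\beta\Big)^k\Big\},\qquad d_{\rm Lip}=\min\Big\{\frac1\alpha,\ d+\frac1\alpha-\frac1\beta,\ \Big(1+\frac\beta\alpha\Big)d\Big\},\tag{2}$$

with $0^0=1$. The existing analyses give only the terms $k=0$ and $k=1$ of $d^*$. Our contributions are the following.

1. An algorithm, Inhomogeneous Optimistic Optimization (IOO), whose only inputs are the partition and the budget. Its loss is $\tilde O(n^{-1/d^*})$ under local smoothness, $\tilde O(n^{-1/d_{\rm Lip}})$ under global smoothness, and $e^{-\Omega(n)}$ when $d=0$.
2. Lower bounds for all randomized algorithms, showing that both exponents are exact when $\alpha<\beta$. When $d=0$ and there are $C$ near-optimal cells per scale, the optimal rate is $\exp(-n\,2^{-\Theta(C)})$, against $\exp(-\Omega(n/C))$ for DOO.

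## 2 Assumptions about the cells and the function

We are given an infinite $K$-ary tree, $K\ge2$. Each node $v$ has a depth $|v|$, a cell $X_v$ and a state $x_v\in X_v$, and its value is $f(x_v)$. The cell of the root is $\mathcal X$, and the cells of the children of $v$ partition $X_v$. A node counts among its own ancestors and descendants. We say that a node *meets* a set if its cell does.

A semi-metric is a symmetric function $\ell\geq 0$ that vanishes exactly on the diagonal.

**Assumption 1** (Local smoothness). *$f$ attains its maximum $f^*$ at a state $x^*$ such that $f^*-f(x)\le\ell(x,x^*)$ for all $x$.*

**Assumption 2** (Cell sizes). *Each node has a size $\delta(v)>0$ with $\sup_{x\in X_v}\ell(x_v,x)\le\delta(v)$. There are $0<\alpha\le\beta<\infty$ such that, whenever $v'$ is a child of $v$,*

$$K^{-\beta}\le\delta(v')/\delta(v)\le K^{-\alpha}.$$

Throughout, $\theta=\alpha/\beta$ and $\rho=1-\theta$. An *$\varepsilon$-cell* is a node of size at most $\varepsilon$ that is either the root or the child of a node of size greater than $\varepsilon$. The $\varepsilon$-cells partition $\mathcal X$. Let $N(\varepsilon)$ be the number of them that meet $\mathcal X_\varepsilon=\{x:f(x)\ge f^*-\varepsilon\}$.

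**Assumption 3** (Near-optimality dimension). *For some $d\ge0$ and $C\ge1$, the root has size at most $C$, and $N(\varepsilon)\le C\max(1,\varepsilon^{-d})$ for all $\varepsilon>0$.*

We write $\mathcal F=\mathcal F(\alpha,\beta,d,C)$ for the functions that satisfy Assumptions 1–3 for some $\ell$ and $\delta$. The subclass $\mathcal F_{\rm Lip}$ requires in addition that $|f(x)-f(y)|\le\ell(x,y)$ for all $x,y$.

We shall use two simple facts.

* **(F1)** A node whose parent has size greater than $\varepsilon$ is a union of $\varepsilon$-cells. Hence, among any such nodes with disjoint cells, at most $N(\varepsilon)$ meet $\mathcal X_\varepsilon$.
* **(F2)** For $\varepsilon\le1$, let $H=H(\varepsilon)=2+\alpha^{-1}\log_K(C/\varepsilon)$. Every $\varepsilon'$-cell with $\varepsilon'\ge\varepsilon$ has depth at most $H-1$.

**Remark 1.** Counting cells follows [GVM15, BGV19], whose setting is, up to constants, the case $\alpha=\beta$. In [Mun11] one counts disjoint $\ell$-balls centered in $\mathcal X_\varepsilon$. The two counts coincide in the following case, which contains all our lower bounds. Suppose that the partition separates points, and let $\delta$ satisfy the ratio bounds of Assumption 2. For $x\neq y$, let $\ell_\delta(x,y)$ be the size of the deepest cell containing both. Then $\ell_\delta$ is a metric, Assumption 2 holds, and the closed balls of radius $\varepsilon$ are exactly the $\varepsilon$-cells.

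Expanding a leaf means evaluating its $K$ children. In upper bounds $n$ counts expansions, and in lower bounds it counts evaluations. The factor $K$ between the two only affects constants.

## 3 When the sizes are known

### 3.1 Analysis of DOO

DOO repeatedly expands a leaf maximizing $f(x_v)+\delta(v)$, and returns the best evaluated state. The argument of [Mun11] carries over, and we record it as a benchmark.

**Proposition 1.** *On $\mathcal F$, DOO has loss $O(n^{-1/d})$ if $d>0$, and $O(K^{-\alpha n/C})$ if $d=0$.*

*Proof.* The leaf containing $x^*$ satisfies $f(x_v)+\delta(v)\ge f^*$, so every expanded node does too. Thus $r_n\le\varepsilon$ once a node of size at most $\varepsilon$ is expanded. For $l\geq1$, an expanded node with size in $(K^{\alpha(l-1)}\varepsilon,K^{\alpha l}\varepsilon]$ is a $K^{\alpha l}\varepsilon$-cell that meets $\mathcal X_{K^{\alpha l}\varepsilon}$. So at most $\sum_{1\le l\le H}N(K^{\alpha l}\varepsilon)$ expanded nodes have size greater than $\varepsilon$. This sum is $O(\varepsilon^{-d})$ if $d>0$, and at most $CH$ if $d=0$. $\square$

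### 3.2 Examples

Both examples use $\mathcal X=[0,1)$, dyadic cells, and midpoints as states.

**Example 1 (a change of variable).** Let $f=g\circ\psi$, where $\psi$ is an increasing homeomorphism of $[0,1)$. Assume that each half of a dyadic interval receives at least a fraction $\gamma>0$ of the length of that interval's image. This holds for every power $x^a$ with $a>0$, and also for some singular functions. Suppose that $g(y^*)-g(y)\le|y-y^*|$ at a maximizer $y^*$, and that the $\varepsilon$-optimal set of $g$ is covered by $C_0\varepsilon^{-d}$ intervals of length $\varepsilon$ for each $\varepsilon\le1$.

Take $\ell(x,y)=|\psi(x)-\psi(y)|$ and let $\delta(v)$ be the length of $\psi(X_v)$. Then Assumption 2 holds with $2^{-\beta}=\gamma$ and $2^{-\alpha}=1-\gamma$. For $\varepsilon<1$, images of $\varepsilon$-cells are longer than $\gamma\varepsilon$, so Assumption 3 holds with the same $d$ and $C=(2+1/\gamma)C_0$.

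**Example 2 (a sharp maximum among broad peaks).** For $k\ge1$ let $c_k=2^{-4^k}$, and consider the continuous function

$$f(x)=-\min\Big\{x,\ \inf_k g_k(x)\Big\},\qquad g_k(x)=\max\Big\{c_k^3,\ \frac{(x-c_k)^2}{c_k}\Big\}.$$

Its maximizer is $0$. Give a cell of length $l$ the size $l^2/y$, where $y$ is the least power of two such that the cell lies in $[0,y)$. Assumptions 1 and 2 hold for $\ell_\delta$, with $\alpha=1$ and $\beta=2$.

For $\varepsilon<1$, an $\varepsilon$-cell has length greater than $\max(\varepsilon/4,\sqrt{\varepsilon y}/2)$. The set $\mathcal X_\varepsilon$ is covered by $[0,6\varepsilon]$ and by the interval $|x-c_k|\le\sqrt{\varepsilon c_k}$ for the index $k$ with $c_k^3\le\varepsilon<c_k/4$, if there is one. There is at most one such $k$, and cells meeting that interval have $y\ge c_k$. Hence $N(\varepsilon)\le32$, so $d=0$ and DOO converges exponentially.

## 4 When the sizes are unknown

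### 4.1 The IOO algorithm

In Example 2, a broad peak contains many cells that outrank the optimal cell of the same depth. We need a rule under which such a crowd of cells shares the priority of the few large cells that contain it.

Let $\mathcal T$ be the tree of evaluated nodes, $\hat f$ its best value, and $\tau>0$ a tolerance. Let $\mathcal S$ be the subtree formed by the nodes of value at least $\hat f-\tau$ and their ancestors. We give each leaf of $\mathcal T$ two weights.

**The flight weight $\mu$.** Let $J$ be a positive integer with law

$$\mathbb P(J=1)=\tfrac34,\qquad \mathbb P(J=m)=\frac1{m^3-m}\quad(m\ge2),$$

so that $\mathbb P(J>m)=\frac1{2m(m+1)}$ for $m\ge1$. A particle starts at the root. At each step it draws an independent copy of $J$ and jumps to a uniformly chosen descendant in $\mathcal S$ exactly $J$ generations below its position. It stops if there is none. We let $\mu(v)$ be the probability that it lands on $v$, with $\mu(\text{root})=1$.

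**The plateau weight $\pi$.** Let $\mathcal R$ consist of the root and of the nodes of $\mathcal S$ that have two descendants in $\mathcal T$ whose values differ by more than $4\tau$. Set

$$\pi(v)=\frac1{|\mathcal R|}\sum_{p\in\mathcal R,\ p\text{ ancestor of }v}K^{|p|-|v|}.$$

This second weight is needed only for the class $\mathcal F_{\rm Lip}$.

> **Initialization:** $\mathcal T=\{\text{root}\}$. Let $T_i=\lfloor n/(2^{i+1}i(i+1))\rfloor$.
>
> **for** each phase $i=1,2,\dots$ with $T_i\ge1$, and each round $t=0,\dots,T_i-1$ of that phase, **do**
>
> - Compute $\mu$ and $\pi$ with the tolerance $\tau_t=2^{\,i-t/i}$.
> - Expand every leaf $v$ of $\mathcal T$ with $\mu(v)+\pi(v)\ge2^{-i}$.
>
> **Return** the best evaluated state.

Figure 1: Inhomogeneous Optimistic Optimization (IOO).

Each weight sums to at most one over the leaves. A round of phase $i$ therefore makes at most $2^{i+1}$ expansions, and the total is at most $n$. The algorithm is deterministic: the weights are computed by dynamic programming, in time polynomial in $|\mathcal T|$.

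### 4.2 Analysis of IOO

Fix $f\in\mathcal F$ and an accuracy $\varepsilon\in(0,1]$. Let

$$H=H(\varepsilon),\qquad m_0=1+\lceil\alpha^{-1}\log_K5\rceil,\qquad M=K^{m_0}C\varepsilon^{-d}.$$

Consider a phase with $i\ge1/\alpha$ and $2^i\ge C$, and let $v_t$ be the $\tau_t$-cell containing $x^*$. Then $v_0$ is the root. Since $\tau_{t+1}\ge K^{-\alpha}\tau_t$, the node $v_{t+1}$ is $v_t$ or one of its children.

Call round $t$ *regular* if $\tau_t>\varepsilon$ and $v_t\in\mathcal T$ when the round starts. The next three lemmas concern a regular round, and we write $\tau=\tau_t$. We have $|v_t|\le H$ and $f(x_{v_t})\ge f^*-\tau$. It follows that

$$v_t\in\mathcal S,\qquad\text{and every node of }\mathcal S\text{ meets }\mathcal X_{2\tau}.\tag{3}$$

The first lemma says that the near-optimal nodes are few for some distance below *every* ancestor of $v_t$.

**Lemma 1.** *Let $p$ be the ancestor $j\ge1$ generations above $v_t$. Then $\delta(p)>5\tau K^{\alpha(j-m_0)}$. Moreover, at most $M$ of the nodes $\lceil\theta j\rceil$ generations below $p$ meet $\mathcal X_{5\tau}$.*

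*Proof.* The parent of $v_t$ has size greater than $\tau$, so $\delta(p)>\tau K^{\alpha(j-1)}\ge5\tau K^{\alpha(j-m_0)}$.

Let $m=\lceil\theta j\rceil$. If $m\le m_0$, there are only $K^m\le M$ nodes to count. Otherwise, since $\beta(m-m_0-1)\le\alpha(j-m_0)$, every node $m-m_0$ generations below $p$ has a parent of size greater than $5\tau$. By (F1), at most $N(5\tau)\le C\varepsilon^{-d}$ of these nodes meet $\mathcal X_{5\tau}$. Each has $K^{m_0}$ descendants at the depth in question. $\square$

**Lemma 2.** *We have $\mu(v_t)\ge1/W_k$ for every $k\in\{0,1,\dots\}\cup\{\infty\}$, where*

$$W_k=H^{3k+3}M^kK^{\rho^kH}\quad(k<\infty),\qquad W_\infty=2(3K)^M.$$

*Proof.* Let $k$ be finite. Put $j_0=|v_t|$ and $j_{l+1}=j_l-\lceil\theta j_l\rceil=\lfloor\rho j_l\rfloor$. Consider the trajectory that visits the ancestors $j_0,j_1,\dots,j_k$ generations above $v_t$ and then jumps to $v_t$, omitting jumps of length zero. Each of its at most $k+1$ jump lengths has probability at least $H^{-3}$. By (3) and Lemma 1, each of the first $k$ jumps has at most $M$ possible destinations. The last has at most $K^{j_k}\le K^{\rho^kH}$. This gives $\mu(v_t)\geq 1/W_k$.

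For $k=\infty$, let $u_j$ be the probability that some partial sum of independent copies of $J$ equals $j$, with $u_0=1$. Decomposing according to the last partial sum not exceeding $j$ gives $1=\sum_{m=0}^ju_{j-m}\mathbb P(J>m)$. Hence

$$u_j\ge1-\sum_{m\ge1}\mathbb P(J>m)=\tfrac12.$$

Call a strict ancestor of $v_t$ a *fork* if it has a child in $\mathcal S$ that is not an ancestor of $v_t$. Such children of different forks have disjoint cells, and they meet $\mathcal X_{5\tau}$. By Lemma 1 and (F1), at most $N(5\tau)$ forks lie $m_0$ or more generations above $v_t$. So there are at most $m_0+C\varepsilon^{-d}\le M$ forks.

From any ancestor of $v_t$, the tree $\mathcal S$ is a single path down to the next fork, or down to $v_t$ if no fork remains. The particle lands on the end of this path with probability at least $1/2$. From a fork it jumps to the correct child with probability at least $3/(4K)$. Therefore $\mu(v_t)\ge\frac12\big(\frac3{8K}\big)^M\ge1/W_\infty$. $\square$

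For Lipschitz functions we follow a whole group of nodes. Let $w$ be the least integer with $K^{\theta w}>M$, so that $K^w\le KM^{1/\theta}$. Let $p_t$ be the ancestor $\min(w,|v_t|)$ generations above $v_t$, and let $G_t$ be the set of descendants of $p_t$ of depth $|v_t|$.

**Lemma 3.** *Suppose that $f\in\mathcal F_{\rm Lip}$ and that $G_t\subset\mathcal T$ when the round starts. Then every leaf $v\in G_t$ has $\pi(v)\ge1/W_{\rm Lip}$, where $W_{\rm Lip}=KHM^{1+1/\theta}$.*

*Proof.* The values of $f$ on a cell $X_p$ differ by at most $2\delta(p)$. So any $p\in\mathcal R$ other than the root has size greater than $2\tau$. By (3), it is a strict ancestor of a $2\tau$-cell that meets $\mathcal X_{2\tau}$. Thus $|\mathcal R|\le1+(H-1)N(2\tau)\le HM$.

We claim that $p_t\in\mathcal R$. This is clear if $p_t$ is the root. Otherwise $p_t$ is $w$ generations above $v_t$. There are more than $M$ nodes $\lceil\theta w\rceil$ generations below it, and they all belong to $\mathcal T$ because $G_t$ does. By Lemma 1, one of them misses $\mathcal X_{5\tau}$. Its value is less than $f^*-5\tau\le f(x_{v_t})-4\tau$, which proves the claim. Hence $\pi(v)\ge K^{-w}/(HM)$. $\square$

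**Theorem 1.** *Let $W$ be any of the numbers $W_k$, $0\le k\le\infty$. If $f\in\mathcal F_{\rm Lip}$, $W$ may also be $W_{\rm Lip}$. Let $i$ be the least integer with $i\ge1/\alpha$ and $2^i\ge\max(C,W)$. Then IOO has loss $r_n\le\varepsilon$ whenever*

$$n\ge2^{i+1}\,i^2(i+1)\big(i+1+\log_2(1/\varepsilon)\big).\tag{4}$$

*Proof.* Consider phase $i$. The first index $T$ with $\tau_T\le\varepsilon$ is $T=\lceil i(i+\log_2(1/\varepsilon))\rceil$, and $T\le T_i$ by (4). We show by induction that $v_t\in\mathcal T$ after $t$ rounds of this phase, for all $t\le T$. The case $t=T$ gives $r_n\le\delta(v_T)\le\varepsilon$.

Let $W=W_k$. The claim holds for $t=0$. If it holds for $t<T$, then round $t$ is regular. Either $v_t$ has already been expanded, or it is a leaf and Lemma 2 shows that it is expanded in this round. In both cases $v_{t+1}\in\mathcal T$ afterwards.

For $W=W_{\rm Lip}$ we prove the stronger claim $G_t\subset\mathcal T$. The set $G_0$ contains only the root. By Lemma 3, all nodes of $G_t$ have been expanded by the end of round $t$. Finally, $G_{t+1}$ either equals $G_t$ or consists of children of nodes of $G_t$. $\square$

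**Corollary 1.** *IOO satisfies the following bounds, uniformly over each class.*

* *If $d>0$, then $r_n=\tilde O(n^{-1/d^*})$ on $\mathcal F$ and $r_n=\tilde O(n^{-1/d_{\rm Lip}})$ on $\mathcal F_{\rm Lip}$.*
* *If $d=0$, then $r_n=O(\exp(-n\,2^{-AC}))$ on $\mathcal F$, where $A$ depends only on $K$ and $\alpha$.*

*The implied constants, and the power of $\log n$ hidden in $\tilde O$, depend only on $K,\alpha,\beta,d,C$.*

*Proof.* For finite $k$, the number $W_k$ is $\varepsilon^{-(kd+\rho^k/\alpha)}$ up to constants and a power of $\log(1/\varepsilon)$. Likewise $W_{\rm Lip}$ is $\varepsilon^{-(1+\beta/\alpha)d}$ up to such factors. Use the best $k$ on $\mathcal F$, and the best of $W_0,W_1,W_{\rm Lip}$ on $\mathcal F_{\rm Lip}$.

If $d=0$, use $W_\infty$. Then $i$ does not depend on $\varepsilon$ and is at most a constant times $C$, so the right side of (4) is affine in $\log(1/\varepsilon)$ with slope $2^{O(C)}$. $\square$

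**Remark 2.** One can force $f$ into the homogeneous setting by using $\delta(h)=\delta(\text{root})K^{-\alpha h}$. A $\delta(h)$-cell has depth at least $\theta h$, so it contains at most $K^{\rho h}$ cells of depth $h$. The analyses of SOO and SequOOL then give the exponent $\min(1/\alpha,d+\rho/\alpha)$. For $\alpha<\beta$ this stays bounded away from zero as $d\to0$, whereas

$$d^*\sim \frac{d\log(1/d)}{\log(1/\rho)}.$$

For instance, if $\alpha=1$, $\beta=2$ and $d=1/64$, the homogeneous exponent is $33/64$, while $d^*=7/64$ and $d_{\rm Lip}=3/64$.

### 4.3 Examples

**Example 1.** If $g$ has $d=0$, then IOO converges exponentially on $g\circ\psi$, with no information about $g$ or $\psi$.

**Example 2.** Here too IOO has loss $e^{-\Omega(n)}$. In contrast, consider any algorithm that expands a leaf only if it has the highest value among the leaves of its depth. This covers SOO with any maximal depth function, SequOOL (listing its expansions at each depth by decreasing value), and DOO with any sequence $\delta(h)$. The selection rule of DIRECT [JPS93] has the same property.

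**Proposition 2.** *On Example 2, every such algorithm has $r_n\ge(4n)^{-3}$ for infinitely many $n$.*

*Proof.* Note that $g_l(x)\ge x$ unless $c_l/3<x<3c_l$. Fix $k$, and put $m=4^k$ and $c=c_k=2^{-m}$. Let $o_h$ be the leftmost node of depth $h$, and let $P_h$ be the set of nodes of depth $h$ that meet $[c-c^2,c)$.

For $m<h\le3m-2$, the state of $o_h$ is $x=2^{-h-1}\in[2c^3,c/4]$, so its value is $-x$. Every node of $P_h$ has value at least $-\max(c^3,x^2/c)>-x$.

We claim that, for $m\le h\le 3m-2$, once $o_h$ has been expanded so has all of $P_h$. This holds for $h=m$, since $P_m=\{o_m\}$. If it holds for $h-1$, then all of $P_h$ is in the tree as soon as $o_h$ is. These nodes are strictly better than $o_h$, so they are expanded first.

Since $|P_{3m-2}|=2^{m-2}$, the node $o_{3m-2}$ is not expanded within the budget $n=2^{m-2}$. All evaluated states then satisfy $x\ge2c^3$, and hence $f(x)\le-c^3=-(4n)^{-3}$. $\square$

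### 4.4 Comparison with previous works

The closest results with cell-dependent sizes are TaxonomyZoom [Sli11] and adaptive-treed bandits [Bul15], both for noisy evaluations. They estimate the oscillation of $f$ on a cell from observed differences, and our set $\mathcal R$ borrows this idea. They require a positive *quality*, meaning that the oscillation is witnessed by subcells occupying a fixed fraction of the cell. We make no such assumption, and Theorem 2 shows that without it there is a polynomial cost.

The max-min-covering dimension of [KSU08] concerns inhomogeneous spaces whose metric is known. Learning the partition, as in [Bul15, ST26], addresses the shape of the cells. The difficulty studied here is already present on an interval.

Dividing the budget among runs of different widths is in the spirit of POO [GVM15], and penalizing crowded candidates recalls fitness sharing [GR87]. Multiplying covering bounds along a geometric sequence of scale ranges, as in Lemma 2, is a device also used for the Assouad spectrum [FY18]. To our knowledge, the flight weight and the exponents (2) are new.

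## 5 Lower bounds

The bounds in this section hold for randomized algorithms that may evaluate $f$ anywhere and that know $\alpha,\beta,d,C$.

**Theorem 2.** *Suppose that $\alpha<\beta$ and that the partition separates points. For any algorithm making $n\ge2$ evaluations:*

*(a) If $d>0$, then $\sup_{f\in\mathcal F}\mathbb E\,r_n\ge c\,n^{-1/d^*}(\log n)^{-1/d}$.*

*(b) If $d>0$, then $\sup_{f\in\mathcal F_{\rm Lip}}\mathbb E\,r_n\ge c\,n^{-1/d_{\rm Lip}}(\log n)^{-1/d}$.*

*(c) If $d=0$ and $C\ge3$, then $\sup_{f\in\mathcal F}\mathbb E\,r_n\ge c\exp(-A'(2/3)^Cn)$.*

*Here $c>0$ depends only on $K,\alpha,\beta,d,C$, and $A'$ only on $K,\alpha,\beta$.*

### 5.1 A family of functions

We use the standard needle-in-a-haystack argument.

**Lemma 4.** *Let $\mathcal Z$ be a finite set of at least $2(n+1)$ nodes with disjoint cells, and let $f_0\le-\Delta<0$. Suppose that each $f_z$, $z\in\mathcal Z$, has maximum $0$ and equals $f_0$ outside $X_z$. Then every algorithm has $\mathbb E\,r_n\ge\Delta/2$ on some $f_z$.*

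*Proof.* Fix the random seed and run the algorithm on $f_0$. Its evaluations and its recommendation miss at least half of the cells $X_z$. For each missed cell, the run on $f_z$ is identical and has loss at least $\Delta$. Average over $z$ and the seed. $\square$

Let $\mathcal B$ be a finite subtree containing the root, of depth $D$, and let $\eta\in(0,1]$. Write $b(x)$ for the depth of the deepest node of $\mathcal B$ whose cell contains $x$. Let $\mathcal Z$ be the set of leaves of $\mathcal B$.

For $z\in\mathcal Z$ we place the maximizer at $x^*=x_z$, and call a node *optimal* if its cell contains $x^*$. Let $s(x)$ be the depth of the deepest optimal node containing $x$, with $s(x^*)=\infty$. Let $s(v)$ be the depth of the deepest optimal ancestor of $v$. Define

$$f_0(x)=-\eta K^{-\alpha b(x)},\qquad f_z(x)=\max\{f_0(x),\,-\eta K^{-\alpha s(x)}\},\tag{5}$$

$$\delta(v)=\eta K^{-\lambda(v)},\qquad\lambda(v)=\alpha s(v)+\beta\big(|v|-s(v)\big).\tag{6}$$

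Sizes thus shrink as slowly as allowed along the optimal branch, and as fast as allowed elsewhere. Assumptions 1 and 2 hold for $f_z$ and $\ell_\delta$. Outside $X_z$ we have $s(x)\le b(x)$, so $f_z=f_0$ there. We may therefore take $\Delta=\eta K^{-\alpha D}$ in Lemma 4.

It remains to check Assumption 3. For $\varepsilon\ge\eta$ we have $N(\varepsilon)=1$. Otherwise write $\varepsilon=\eta K^{-\alpha y}$ with $y>0$, and let $h=\lceil y\rceil$. Then:

* $\mathcal X_\varepsilon$ is the union of the optimal cell of depth $h$ and the cells of $\mathcal B$ of depth $h$.
* The $\varepsilon$-cells are the optimal node of depth $h$ and, for each integer $0\le s<y$, the nodes with $s(v)=s$ and depth

$$h_s=\lceil s+\theta(y-s)\rceil\le h.\tag{7}$$

In particular $N(\varepsilon)=1$ for $y>D$. We write $a=\alpha d$, so that $K^{ay}=(\eta/\varepsilon)^d$.

For (a) and (b) we describe $\mathcal B$ by a *profile*, a nondecreasing 1-Lipschitz function $B$ with $B(0)=0$. A node of depth $j$ above the last level keeps all its children if $\lfloor B(j+1)\rfloor>\lfloor B(j)\rfloor$, and one child otherwise. It then has $K^{\lfloor B(j')\rfloor-\lfloor B(j)\rfloor}$ descendants in $\mathcal B$ at depth $j'\geq j$.

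### 5.2 Locally smooth functions

*Proof of Theorem 2(a).* Divide $[0,D)$ into the intervals $I_l=[(1-\rho^l)D,(1-\rho^{l+1})D)$, $l\ge0$, of lengths $\theta\rho^lD$. Let $B$ have slope $\min\{1,a/(\theta\rho^l)\}$ on $I_l$. Then $B$ is convex on $[0,D]$, and it increases by $D\min(\theta\rho^l,a)$ on $I_l$. Since $\theta\rho^l$ is decreasing and $\sum_{l\ge k}\theta\rho^l=\rho^k$,

$$B(D)=D\sum_{l\ge0}\min(\theta\rho^l,a)=D\min_k(ka+\rho^k)=\alpha d^*D.$$

The map $s\mapsto s+\theta(D-s)$ sends $I_l$ affinely onto $I_{l+1}$. So for $s\in I_l$, the difference $B(s+\theta(D-s))-B(s)$ is a convex combination of the increments of $B$ on $I_l$ and $I_{l+1}$. It is therefore at most $aD$. By convexity of $B$, for $0\le s<y\le D$,

$$B\big(s+\theta(y-s)\big)-B(s)\le\frac{y-s}{D-s}\,aD\le ay.$$

By (7), each $s$ contributes at most $K^{\lfloor B(h_s)\rfloor-\lfloor B(s)\rfloor}\le K^{2+ay}$ cells to $N(\varepsilon)$. Hence $N(\varepsilon)\le(1+DK^2)(\eta/\varepsilon)^d$. With $\eta=(1+DK^2)^{-1/d}$, every $f_z$ belongs to $\mathcal F$.

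There are at least $K^{\alpha d^*D-1}$ leaves. Take the least $D$ for which this number is at least $2(n+1)$. Then $D=O(\log n)$ and $K^{-\alpha D}=\Omega(n^{-1/d^*})$, and Lemma 4 concludes. $\square$

### 5.3 Globally Lipschitz functions

*Proof of Theorem 2(b).* We now hide the needle in one of many flat plateaus. Set

$$\omega=\min(\rho,a/\theta),\qquad\xi=\min(a,1-\omega),\qquad\sigma=\frac{\alpha}{1-\omega}\in[\alpha,\beta].$$

Then $\xi+\omega=\min(1,a+\rho,a+a/\theta)=\alpha d_{\rm Lip}$.

Let $\mathcal B$ have depth $D'$ and profile $B(j)=\xi j/(1-\omega)$. Put $D=\lfloor D'/(1-\omega)\rfloor$, and let $\mathcal Z$ now consist of all nodes of depth $D$ that descend from leaves of $\mathcal B$. Since $B(D')\ge\xi D$ and $D-D'\ge\omega D-1$, we have $|\mathcal Z|\ge K^{\alpha d_{\rm Lip}D-2}$. In (5) and (6), replace $f_0$ and $\lambda$ by

$$f_0(x)=-\eta K^{-\sigma b(x)},\qquad\lambda(v)=\min\big\{\alpha s(v)+\beta(|v|-s(v)),\ \sigma|v|\big\}.$$

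The increments of $\lambda$ along edges remain in $[\alpha,\beta]$, and $\lambda(v)=\alpha|v|$ for optimal $v$. Outside $X_z$ we have $s(x)<D$, so $\sigma b(x)\ge\sigma\min(s(x),D')\ge\alpha s(x)$ and $f_z=f_0$. Also $f_0\le-\eta K^{-\alpha(D+1)}$ everywhere.

*The Lipschitz property.* If $v$ is optimal or belongs to $\mathcal B$, then $-\delta(v)\le f_z\le0$ on $X_v$. On every other cell $f_z$ is constant. Hence $|f_z(x)-f_z(x')|\le\ell_\delta(x,x')$ for all $x,x'$.

*The number of near-optimal cells.* Let $\varepsilon=\eta K^{-\alpha y}$ with $y>0$, and put $y'=(1-\omega)y$. Now $\mathcal X_\varepsilon$ is the union of the optimal $\varepsilon$-cell and the cells of $\mathcal B$ of depth $\lceil y'\rceil$. We may assume $y'\le D'$, since otherwise $N(\varepsilon)=1$. Then $y<D+1$.

The other $\varepsilon$-cells have $s(v)=s<y$ and depth $\max(h_s,\lceil y'\rceil)$. If $s>y'$, there are at most $K^{h_s-s}\le K^{1+\theta\omega y}\le K^{1+ay}$ of them. If $s\le y'$, those that meet $\mathcal X_\varepsilon$ descend from nodes of $\mathcal B$ of depth $\lceil y'\rceil$. Their number is at most $K^{3+\phi(s)}$, where

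$$\phi(s)=B(y')-B(s)+\max\{0,\ s+\theta(y-s)-y'\}.$$

The function $\phi$ is convex, with $\phi(0)=\xi y\le ay$ and $\phi(y')=\theta\omega y\le ay$. So $\phi\le ay$ on $[0,y']$, and $N(\varepsilon)\le(D+2)K^3(\eta/\varepsilon)^d$.

Take $\eta=((D+2)K^3)^{-1/d}$, so that every $f_z$ belongs to $\mathcal F_{\rm Lip}$. Take the least $D'$ with $K^{\alpha d_{\rm Lip}D-2}\ge2(n+1)$. Then $D=O(\log n)$ and $K^{-\alpha D}=\Omega(n^{-1/d_{\rm Lip}})$, and Lemma 4 concludes. $\square$

### 5.4 Near-optimality dimension zero

*Proof of Theorem 2(c).* We return to (5)–(7), with $\eta=1$. Let $q=\lceil1/\rho\rceil$. We define trees $Q_l$, each having an entry (its root) and an exit at distance $L_l=(4q)^l$ from the entry.

The tree $Q_0$ is a single edge. In $Q_l$, two *arms* leave the entry through two different children. Each arm is a path of $qL_{l-1}$ edges followed by $3q$ copies of $Q_{l-1}$ in series, each exit being the next entry. The end of the first arm is the exit of $Q_l$. The end of the second arm is a dead end.

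By induction, $Q_l$ has at least $(6q)^{l-1}$ dead ends for $l\geq1$. Let $m=\lfloor C\rfloor-2$, and let $\mathcal B$ consist of $\lceil2(n+1)/(6q)^{m-1}\rceil$ copies of $Q_m$ in series. It has at least $2(n+1)$ leaves, and its depth satisfies

$$D\le8q(2/3)^{m-1}(n+1)+(4q)^m.$$

By Lemma 4, it suffices to show that $N(\varepsilon)\le m+2$ for every $f_z$.

Fix $y\in(0,D]$ and $h=\lceil y\rceil$. Call a copy of $Q_l$ *active* if its entry has a depth $e$ with $e<h\le e+L_l$. We claim that the nodes of depth $h$ in an active copy of $Q_l$ are covered by $l+1$ of the $\varepsilon$-cells. For $l=0$ this holds because all $\varepsilon$-cells have depth at most $h$.

Let $l\ge1$. If $h-e\le qL_{l-1}$, there are only two nodes of depth $h$, and the claim holds. Otherwise, the nodes of depth $h$ in each arm belong to one active copy of $Q_{l-1}$, so $l$ cells cover either arm.

At least one arm leaves the entry through a non-optimal child. Its nodes have a common value $s(v)=s\le e$. By (7), and since $\rho(h-s)\geq\rho qL_{l-1}\geq L_{l-1}$,

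$$h_s\le\lceil h-\rho(h-s)\rceil\le h-L_{l-1}.$$

The entry of the active copy of $Q_{l-1}$ in this arm has depth at least $h-L_{l-1}$, so it lies within a single $\varepsilon$-cell. This arm needs one cell and the other at most $l$, which proves the claim.

Exactly one copy of $Q_m$ is active. Adding the optimal cell gives $N(\varepsilon)\le m+2\le C$. $\square$

## 6 Conclusions

Adaptation to an unknown semi-metric is almost free when all cells of one depth have the same size. Once contraction ratios may vary, the dimension $d$ in the loss of DOO must be replaced by $d^*$ for locally smooth functions and by $d_{\rm Lip}$ for Lipschitz ones. Both exceed $d$ whenever $\alpha<\beta$ and $0<d<1/\alpha$. Moreover $d^*/d_{\rm Lip}\to\infty$ as $d\to0$. Thus weakening global smoothness to local smoothness, which leaves the bound of DOO unchanged, has a polynomial cost of its own. IOO attains both exponents without tuning, and it keeps an exponential rate when $d=0$.

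We leave open (i) the exact logarithmic factors for $d>0$ and the exact base of the exponential in $C$ for $d=0$, (ii) whether an algorithm that uses only comparisons, as SOO does, can keep the rate $e^{-\Omega(n)}$, and (iii) the analogue of (2) for noisy evaluations.
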